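# Anomaly Detection at the Rate-Distortion Limit: a Converse for Gaussian Sensor Networks and the Exact Exponent for Two Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchioni et al. measure the detectability of anomalies after optimal compression by replacing the compressor with the Gaussian test channel. We ask how much better block codes can do when memoryless, nondegenerate, zero-mean Gaussian sensors are encoded and decoded separately, each at its own rate-distortion limit. Anomalies are sources of the same kind.

We bound the miss exponent of all such codes by the value of a convex program. For two vector sensors the bound is attained for every anomaly. For more sensors it is attained for the white anomaly and for all sufficiently weak anomalies. In a scalar example, the optimum exceeds by an unbounded factor both the test-channel value and Han's exponent for the same test channels.

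## I. Introduction

Consider a plant whose sensors compress their readings separately and send them through a common edge device. Some faults change what a single sensor sees. Others change only the way in which sensors move together, and must be recognized at the edge from the compressed streams. We want to know how well this can be done if no sensor gives up any rate or distortion.

Marchioni et al. [1] quantify anomaly-aware detection by the symmetrized divergence $\kappa$ between compressed normal and anomalous signals. They evaluate it on the Gaussian test channel, which stands for a long optimal code. Their follow-up [2] pays for more distinguishability with rate or distortion, optimizing over Gaussian-additive encoders. The test channel also models separately compressed sensors in [3].

With a single encoder, an improvement is free: the encoder can run the test and append the outcome to a long block. With several encoders the question belongs to distributed hypothesis testing [4]. Han [5] gave the basic achievable exponent for two compressed terminals. Binning [6] and expurgation [7] were later studied for a detector with side information.

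Matching converses are known at zero rate [8] and for tests against independence or conditional independence [4], [9], [10]. For testing between two Gaussian correlations, [11] gives bounds. Detection together with reconstruction is studied in [12] for one encoder and side information. To our knowledge, no exact exponent is known for general Gaussian hypotheses when two terminals both use rate-distortion optimal codes.

For nondegenerate zero-mean Gaussian sources and such codes, we show that:

*i)* for any number of sensors, the exponent is at most the value of Han's program with one additional matrix inequality per sensor;

*ii)* for two sensors of any dimension, this value is attained;

*iii)* for anomalies that preserve the law of each sensor, the test-channel $\kappa$ can be improved exactly when it is nonzero, and the improvement factor can be arbitrarily large.

Section II describes optimal codes. Section III gives the converse and the construction. Section IV treats white, weak and covert anomalies, and Section V solves an example. All proofs are in the Appendix. Information is measured in nats.

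## II. Rate vs. distortion in a sensor network

Sensor $i\in\{1,\dots,L\}$, with $L\ge2$, observes $x_i\in\mathbb R^{n_i}$. The vector $x=(x_1,\dots,x_L)\in\mathbb R^n$ is i.i.d. in time. Its law is either $P^{\rm ok}=\mathcal G(0,\Sigma^{\rm ok})$ or $P^{\rm ko}=\mathcal G(0,\Sigma^{\rm ko})$, with both covariances positive definite. After local rotations, the normal covariance of $x_i$ is diagonal, with entries $\lambda_{i,1}\ge\dots\ge\lambda_{i,n_i}$.

Fix water levels $0<\theta_i<\lambda_{i,1}$, and let $k_i$ count the $\lambda_{i,j}$ above $\theta_i$. Reverse water-filling gives the rate and the distortion

$$\rho_i=\frac12\sum_{j\le k_i}\ln\frac{\lambda_{i,j}}{\theta_i},\qquad \delta_i=\sum_j\min\{\theta_i,\lambda_{i,j}\}.$$

The test channel of [1, Lemma 1], restricted to the surviving components, is

$$\hat x_i=S_ix_i+\nu_i\in\mathbb R^{k_i},\qquad \nu_i\sim\mathcal G(0,N_i).\tag{1}$$

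Here $S_i$ is the $k_i\times n_i$ diagonal matrix with entries $1-\theta_i/\lambda_{i,j}$, and $N_i$ is diagonal with entries $\theta_i(1-\theta_i/\lambda_{i,j})$. Under the normal law, $x_i$ given $\hat x_i$ is Gaussian, with mean $(\hat x_i,0)$ and independent components of variance $\min\{\theta_i,\lambda_{i,j}\}$. We write $S$ and $N$ for the block-diagonal matrices of all sensors. The subscript $-i$ omits sensor $i$.

Throughout, $P$ and $Q$ are nondegenerate zero-mean Gaussian laws of $x$. We call $P$ *matched* if each $x_i$ has its normal law. We write $P^*$ for the law of $(x,\hat x)$ when $x\sim P$ passes through independent channels (1), and $\hat\Sigma_P$ for the resulting covariance of $\hat x$.

An actual encoder maps the $n_i\times m$ block $X_i$ to an index $Y_i$ in a finite set $\mathcal Y_i$, possibly using private randomness. A decoder maps $Y_i$ to $\tilde X_i$, whose first $k_i$ rows we call $\hat X_i$. A sequence of codes is *optimal* if, under the normal law and for every $i$,

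$$\ln|\mathcal Y_i|\le m\rho_i+o(m),\qquad \mathbf E\|X_i-\tilde X_i\|^2\le m\delta_i+o(m).$$

Single-letter kernels act on blocks column by column. Divergences $\mathcal D$ between conditional laws are averaged over the actual law of the conditioning variables.

The first lemma says that an optimal code imitates the backward test channel. Results of this kind are known [13].

**Lemma 1.** *For optimal codes and matched $P$,*
$$\varepsilon_i:=\mathcal D\big(P_{X_i|Y_i}\,\|\,P^*_{X_i|\hat X_i}\big)=o(m).$$

Sensors may use identical or otherwise aligned codebooks, so it is not evident that they imitate *independent* test channels. The second lemma shows that they do.

**Lemma 2.** *If $P$ is matched and its covariance has condition number $\chi$, then, with $Y=(Y_1,\dots,Y_L)$,*
$$\mathcal D\big(P_{X|Y}\,\|\,P^*_{X|\hat X}\big)\le(1+\chi)\sum_i\varepsilon_i .$$

These lemmas describe typical blocks. Error exponents depend on rare blocks, on which the designer retains some freedom.

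## III. Anomalies and their best detectability

Let $P_Y$ and $Q_Y$ be the laws of the indices under $P$ and $Q$. A detector that decides for $P$ on a set $\mathcal A$ satisfies, by data processing,

$$\mathcal D(P_Y\|Q_Y)\ge P_Y(\mathcal A)\ln\frac1{Q_Y(\mathcal A)}-\ln2.\tag{2}$$

With $P=P^{\rm ok}$ and $Q=P^{\rm ko}$, the divergence per use therefore bounds the miss exponent at vanishing false-alarm probability. The test channel predicts the value

$$\mathcal E_{\rm tc}(P\|Q)=\mathcal D(P^*_{\hat x}\|Q^*_{\hat x}).$$

### A. A limit for every optimal code

For matched $P$, let $\mathcal T(P)$ be the set of zero-mean Gaussian laws $T$ of $(x,\hat x)$ that agree with $P^*$ on $\hat x$ and on each pair $(x_i,\hat x_i)$. Han's exponent [5], written for the channels (1), is

$$\mathcal E_{\rm H}(P\|Q)=\min_{T\in\mathcal T(P)}\mathcal D(T\|Q^*).$$

We add the constraints

$$\operatorname{Cov}_T(\hat x_{-i}\mid x_i,\hat x_i)\succeq N_{-i},\qquad i=1,\dots,L,\tag{3}$$

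and define

$$\mathcal E(P\|Q)=\min\big\{\mathcal D(T\|Q^*):T\in\mathcal T(P)\text{ satisfies (3)}\big\}.\tag{4}$$

In words, no sensor may predict the outputs of the others better than their own inputs do in (1). Clearly $\mathcal E_{\rm tc}\le\mathcal E_{\rm H}\le\mathcal E$.

In terms of the covariance of $T$, the set $\mathcal T(P)$ is compact and convex. The left side of (3) is a concave Schur complement. The objective is lower semicontinuous, strictly convex where finite, and infinite at singular covariances. Moreover, $P^*$ satisfies (3) strictly, because

$$\operatorname{Cov}_{P^*}(\hat x_{-i}\mid x_i,\hat x_i)=N_{-i}+S_{-i}\operatorname{Cov}_P(x_{-i}\mid x_i)S_{-i}^\top\succ N_{-i}.\tag{5}$$

Both programs thus have unique nondegenerate minimizers.

**Theorem 1.** *For any $L$, any matched $P$ and any $Q$, every sequence of optimal codes satisfies*
$$\limsup_{m\to\infty}\frac1m\mathcal D(P_Y\|Q_Y)\le\mathcal E(P\|Q).$$

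The proof builds signals that resemble $T$ but produce indices with exactly the law $P_Y$. Optimal transport plays the role that blowing-up has in [8], in the spirit of [15].

### B. Codes that reach the limit

To gain from (3), we give each sensor a *veto*. It sends an alarm symbol if its block and its codeword together predict some codeword of the other sensor too well. The threshold comes from a packing argument, as in the method of types [17]. Vetoes are rare under the normal law and cost nothing asymptotically.

A veto enforces a determinant inequality, whereas (3) is a matrix inequality. We bridge this gap with layered codes, as in successive refinement [16], taking the layers in the basis given by the next lemma.

**Lemma 3.** *Let $L=2$ and let $P$ be matched. There are matrices $F_1,F_2$ with $F_jN_jF_j^\top=I$ and a constant $c$, depending on $P$ and $Q$, with the following property. If $\alpha\ge0$, $T\in\mathcal T(P)$, and all leading principal minors of*
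$$F_j\operatorname{Cov}_T(\hat x_j\mid x_i,\hat x_i)F_j^\top,\qquad \{i,j\}=\{1,2\},$$
*are at least $e^{-\alpha}$, then $\mathcal D(T\|Q^*)\ge\mathcal E(P\|Q)-c\alpha$. If $k_j=1$, one can take $F_j=N_j^{-1/2}$.*

**Theorem 2.** *Let $L=2$, let $P$ be matched and let $Q$ be arbitrary. There are deterministic optimal codes and sets $\mathcal A_m$ such that*
$$P_Y(\mathcal A_m)\to1,\qquad Q_Y(\mathcal A_m)\le e^{-m\mathcal E(P\|Q)+o(m)}.$$
*For any $L$, the same holds with $\mathcal E_{\rm H}$ in place of $\mathcal E$.*

The last sentence is the Gaussian form of Han's result. By (2) and Theorem 1, **the best miss exponent of two optimally compressed sensors is exactly $\mathcal E(P^{\rm ok}\|P^{\rm ko})$.** It exceeds $\mathcal E_{\rm H}$ precisely when Han's minimizer violates (3).

## IV. White, weak and covert anomalies

### A. Exact exponents for any number of sensors

**Theorem 3.** *Let $P$ be matched and let $L$ be arbitrary.*

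*(a) If the sensors are independent under $Q$, then*
$$\mathcal E(P\|Q)=\mathcal E_{\rm H}(P\|Q)=\frac12\ln\frac{\prod_i\det(\hat\Sigma_P)_{ii}}{\det\hat\Sigma_P}+\sum_i\mathcal D(P_{x_i}\|Q_{x_i}).$$

*(b) There is a neighbourhood of $\Sigma^{\rm ok}$, depending on the water levels, such that $\mathcal E(P\|Q)=\mathcal E_{\rm H}(P\|Q)$ whenever both covariances lie in it.*

Part (a) covers the white anomaly, which is the reference case of [1].

### B. The best value of $\kappa$

Call an anomaly *covert* if $P^{\rm ko}$ is matched, so that no sensor can notice it alone. Both directions of the divergence then fall under our results. The measure of [1] is

$$\kappa_{\rm tc}=\mathcal E_{\rm tc}(P^{\rm ok}\|P^{\rm ko})+\mathcal E_{\rm tc}(P^{\rm ko}\|P^{\rm ok}).$$

Let $\kappa^\star$ be the supremum, over sequences of optimal codes, of

$$\limsup_m\frac1m\Big[\mathcal D(P^{\rm ok}_Y\|P^{\rm ko}_Y)+\mathcal D(P^{\rm ko}_Y\|P^{\rm ok}_Y)\Big].$$

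**Theorem 4.** *For any $L$ and any covert anomaly,*
$$\kappa^\star\le\mathcal E(P^{\rm ok}\|P^{\rm ko})+\mathcal E(P^{\rm ko}\|P^{\rm ok}).$$
*Equality holds if $L=2$ and $k_1=k_2=1$, and also in the neighbourhood of Theorem 3(b). If $\kappa_{\rm tc}=0$ then $\kappa^\star=0$. If $\kappa_{\rm tc}>0$ then $\kappa^\star>\kappa_{\rm tc}$.*

The test channel thus identifies correctly which covert anomalies have zero distinguishability per use. It underestimates the best distinguishability of all the others.

## V. Numerical example

Take two scalar sensors of unit variance with a common water level $\theta\in(0,1)$, and put $s=1-\theta$. They are independent in normal conditions and have correlation $\omega\in(0,1)$ under the anomaly. The channels (1) are then exactly the compressor of [1], and

$$\kappa_{\rm tc}=\frac{\omega^2s^2}{1-\omega^2s^2}.$$

Put $\beta=\omega/(1-\omega^2)$ and $\sigma=\theta-sa^2$. For $\sigma>0$ and $|r|<1$, define

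$$f(a,r)=\ln\frac\theta\sigma+\frac12\ln\frac{1-\omega^2}{1-r^2}+\beta(\omega-2sa-\sigma r).$$

**Theorem 5.** *In this example, with exponents evaluated at $(P^{\rm ok}\|P^{\rm ko})$:*

*(a) $\mathcal E_{\rm H}=f(a,a)$, where $a>0$ is the solution of $a=\beta(1-a^2)(\theta-sa^2)$ with $a^2<\min\{1,\theta/s\}$.*

*(b) If $\beta s\theta^{3/2}\le1$, then $\mathcal E=\mathcal E_{\rm H}$. Otherwise $\mathcal E=f(\sqrt\theta,r)>\mathcal E_{\rm H}$, where $r\in(0,1)$ solves $r=\beta\theta^2(1-r^2)$.*

*(c) $\kappa^\star=\mathcal E-\frac12\ln(1-\omega^2s^2)$. For fixed $\theta$, as $\omega\to1$,*
$$\kappa^\star=\frac{(1-\theta)(1-\sqrt\theta)^2}{1-\omega^2}+O(1).$$
*In contrast, $\kappa_{\rm tc}$ stays bounded, and so does $\mathcal E_{\rm H}$ if $\theta>1/2$.*

Without compression, $\kappa=\omega^2/(1-\omega^2)$. As $\omega\to1$, the best codes keep a fixed fraction of it, while the test channel keeps a vanishing fraction.

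Table I evaluates the formulas at $\theta=0.6$, where the veto starts to help at $\omega\approx0.911$.

**Table I.** Miss exponents in nats per use.

| $\omega$ | test channel $\mathcal E_{\rm tc}$ | Han $\mathcal E_{\rm H}$ | optimum $\mathcal E$ |
|---|---|---|---|
| 0.9 | 0.08 | 0.14 | 0.14 |
| 0.99 | 0.10 | 0.26 | 1.02 |
| 0.999 | 0.10 | 0.29 | 10.16 |

## VI. Conclusion

For separately compressed Gaussian sensors, the program (4) limits the detectability available at no cost in rate or distortion. For two sensors the limit is reached, and it can lie arbitrarily far above the test-channel prediction.

Two cases remain open. With three or more sensors, our bounds differ when Han's minimizer violates (3). With two sensors and several surviving components, each half of $\kappa$ is optimized exactly for covert anomalies, but possibly by different codes. We make no optimality claim for codes that leave the rate-distortion limit.

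## Appendix

We use two standard inequalities. Let $\Gamma$ be a nondegenerate Gaussian law with covariance at most $cI$, and let $\mathcal W$ be the quadratic Wasserstein distance. Talagrand's inequality [18] and the logarithmic Sobolev inequality [19] state that

$$\mathcal W^2(\mu,\Gamma)\le2c\,\mathcal D(\mu\|\Gamma),\tag{6}$$

$$\mathcal D(\mu\|\Gamma)\le\frac c2\,\mathbf E_\mu\Big\|\nabla\ln\frac{d\mu}{d\Gamma}\Big\|^2,\tag{7}$$

the latter for smooth positive densities.

We write $\langle Z,B\rangle$ for the Gram matrix of the rows of $Z$ and $B$, divided by $m$. We write $\rm TC$ for the divergence of a joint law from the product of its $L$ sensor marginals.

For matched $P$, put $I^*=I_{P^*}(x;\hat x)$ and $\imath(x)=\ln\big(Q(x)/\prod_iP(x_i)\big)$. Since $Q^*=e^{\imath}\prod_iP^*_{x_i\hat x_i}$, expanding densities gives, for $T\in\mathcal T(P)$,

$$\mathcal D(T\|Q^*)={\rm TC}(\hat x)+\sum_ih_T(x_i|\hat x_i)-h_T(x|\hat x)-\mathbf E_T\,\imath(x),\tag{8}$$

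$$\mathcal D(T\|Q^*)=\mathcal D(T_{x|\hat x}\|Q)-I^*,\qquad {\rm TC}(\hat x)=\sum_i\rho_i-I^*.\tag{9}$$

### Proof of Lemma 1

Drop the index $i$. Let $d_j\le\lambda_j$ be the minimum mean squared error per sample of row $j$ given $Y$. Optimality and the Gaussian maximum-entropy bound give

$$\sum_jd_j\le\delta+o(1),\qquad \frac12\sum_j\ln\frac{\lambda_j}{d_j}\le\frac{I(X;Y)}m\le\rho+o(1).$$

By strict convexity, reverse water-filling is the only allocation that meets both bounds without the $o(1)$ terms. Hence $d_j\to\min\{\theta,\lambda_j\}$.

The rows $j>k$ therefore contribute at least $m\sum_{j>k}\lambda_j-o(m)$ to the distortion. The first $k$ rows $X_{\le k}$ must then satisfy $\mathbf E\|X_{\le k}-\hat X\|^2\le mk\theta+o(m)$. It follows that

$$\varepsilon=I(X;Y)-\mathbf E\ln\frac{P^*(X|\hat X)}{P(X)}=I(X;Y)-m\rho+\frac{\mathbf E\|X_{\le k}-\hat X\|^2}{2\theta}-\frac{mk}2\le o(m).\qquad\blacksquare$$

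### Proof of Lemma 2

We decouple the sensors by a Gaussian splitting, a device used for spin systems in [14]. Let $\Sigma$ be the covariance of $P$, and take $0<\tau<\lambda_{\min}(\Sigma)$. In both the actual and the starred model, write $x=w+\sqrt\tau g$, with $w\sim\mathcal G(0,\Sigma-\tau I)$ and $g$ standard and independent of $w$.

The kernel from $X_i$ to $W_i$ is the same in both models. Adjoining $W_i$ thus leaves $\varepsilon_i$ unchanged, and the chain rule gives

$$\mathcal D\big(P_{X_i|W_iY_i}\|P^*_{X_i|W_i\hat X_i}\big)\le\varepsilon_i.\tag{10}$$

Given $W$, the sensors are independent, and sensor $i$ depends only on $W_i$. Hence

$$\mathcal D\big(P_{X|WY}\|P^*_{X|W\hat X}\big)\le\sum_i\varepsilon_i.\tag{11}$$

Let $e_i$ be the difference between the means of the two laws in (10). The starred law has covariance at most $\tau I$, so (6) yields $\mathbf E\|e_i\|^2\le2\tau\varepsilon_i$.

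Now $P(W|Y)\propto P(W)\prod_iP(Y_i|W_i)$. Each factor $P(Y_i|W_i)$ is a Gaussian convolution, hence smooth and positive, with

$$\nabla_{W_i}\ln P(Y_i|W_i)=\frac{\mathbf E[X_i|W_i,Y_i]-W_i}\tau.$$

The same formulas hold in the starred model. Therefore

$$\nabla_{W_i}\ln\frac{P(W|Y)}{P^*(W|\hat X)}=\frac{e_i}\tau.$$

The covariance of $P^*_{W|\hat X}$ is at most $\lambda_{\max}(\Sigma)I$. By (7),

$$\mathcal D\big(P_{W|Y}\|P^*_{W|\hat X}\big)\le\frac{\lambda_{\max}(\Sigma)}\tau\sum_i\varepsilon_i.$$

Add (11), discard $W$ by data processing, and let $\tau\uparrow\lambda_{\min}(\Sigma)$. $\blacksquare$

### Proof of Theorem 1

Let $T$ be the minimizer in (4), and let $(X,Y)$ be generated under $P$, whose covariance is $\Sigma$.

*Step 1: statistics of the indices.* Under $P^*$, write $x=A\hat x+z$, with $z\sim\mathcal G(0,C)$ independent of $\hat x$. The matrix $A=\Sigma S^\top\hat\Sigma_P^{-1}$ has full column rank.

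By Lemmas 1 and 2 and (6), we can couple $X$ with

$$X^\circ=A\hat X+Z,\qquad \mathbf E\|X-X^\circ\|^2=o(m),\tag{12}$$

where $Z$ is independent of $Y$ and has i.i.d. $\mathcal G(0,C)$ columns. Hence

$$A\,\mathbf E\langle\hat X\rangle A^\top+C\to\Sigma=A\hat\Sigma_PA^\top+C,$$

and so $\mathbf E\langle\hat X\rangle\to\hat\Sigma_P$. Using (12) again, $\mathbf E\langle X,\hat X\rangle$ tends to the covariance of $P^*$.

Gaussian log-densities are quadratic, so

$$I(X;Y)\ge\mathbf E\ln\frac{P^*(X|\hat X)}{P(X)}=mI^*+o(m).$$

The encoders act independently given $X$. Together with (9), this gives

$${\rm TC}(Y)=\sum_iI(X_i;Y_i)-I(X;Y)\le m\,{\rm TC}(\hat x)+o(m).\tag{13}$$

*Step 2: the use of (3).* Fix $i$ and split $A\hat x=A_i\hat x_i+A_{-i}\hat x_{-i}$. Under $T$, write

$$x_i=B_i\hat x_i+B_{-i}\hat x_{-i}+z',$$

with $z'\sim\mathcal G(0,C')$ independent of $\hat x$. Let $G=\operatorname{Cov}(\hat x_{-i}|\hat x_i)$, which is the same under $T$ and $P^*$. Gaussian conditioning gives

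$$N_{-i}^{-1}=\operatorname{Cov}_{P^*}(\hat x_{-i}|x,\hat x_i)^{-1}=G^{-1}+A_{-i}^\top C^{-1}A_{-i},$$

$$\operatorname{Cov}_T(\hat x_{-i}|x_i,\hat x_i)^{-1}=G^{-1}+B_{-i}^\top C'^{-1}B_{-i}.$$

Thus (3) says that $B_{-i}^\top C'^{-1}B_{-i}\preceq A_{-i}^\top C^{-1}A_{-i}$. Hence $C'^{-1/2}B_{-i}$ is a contraction times $C^{-1/2}A_{-i}$. Equivalently, there is a matrix $M$ with $B_{-i}=MA_{-i}$ and $MCM^\top\preceq C'$.

With independent noise $\xi\sim\mathcal G(0,C'-MCM^\top)$, define

$$\Psi_i(x,\hat x_i)=M(x-A_i\hat x_i)+B_i\hat x_i+\xi.$$

Under $P^*$, the pair $(\Psi_i,\hat x)$ has law $T_{x_i\hat x}$.

*Step 3: signals that produce the same indices.* Given $Y$, draw $X'\sim T_{X|\hat X}$. By Step 1, $\mathbf E\langle X',\hat X\rangle$ tends to the covariance of $T$.

The pair $(X_i',Y)$ has the law of $(\Psi_i(X^\circ,\hat X_i),Y)$. By (12), replacing $X^\circ$ with $X$ changes $\Psi_i$ by $o(m)$ in mean square.

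The kernel from $X_i$ to $X$ is common to both models, so $\mathcal D(P_{X|Y_i}\|P^*_{X|\hat X_i})=\varepsilon_i$. By data processing, the law of $\Psi_i(X,\hat X_i)$ given $Y_i$ has divergence at most $\varepsilon_i$ from $T_{X_i|\hat X_i}=P^*_{X_i|\hat X_i}$. So does $P_{X_i|Y_i}$. Two applications of (6) and the triangle inequality give

$$\mathbf E\,\mathcal W^2\big({\rm law}(X_i'|Y_i),P_{X_i|Y_i}\big)=o(m).$$

Apply the corresponding transport kernels to the pairs $(X_i',Y_i)$, independently for each $i$. We obtain $X''$ such that $\mathbf E\|X''-X'\|^2=o(m)$ and each $(X_i'',Y_i)$ has exactly the law $P_{X_iY_i}$. The indices have not changed.

*Step 4: the divergence.* The law $Q_{XY}$ has density $e^{\imath(X)}$ with respect to $\prod_iP_{X_iY_i}$, where $\imath$ is summed over columns. By data processing,

$$\mathcal D(P_Y\|Q_Y)\le\mathcal D\big({\rm law}(X'',Y)\|Q_{XY}\big)={\rm TC}(X'',Y)-\mathbf E\,\imath(X'').$$

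Since $\imath$ is quadratic, Cauchy–Schwarz gives $\mathbf E\,\imath(X'')=m\mathbf E_T\imath+o(m)$. The transport kernels act separately on the sensors, so

$${\rm TC}(X'',Y)\le{\rm TC}(X',Y)={\rm TC}(Y)+\sum_ih(X_i'|Y_i)-h(X'|Y).$$

Here $h(X'|Y)=mh_T(x|\hat x)$, while

$$h(X_i'|Y_i)\le-\mathbf E\ln T(X_i'|\hat X_i)=mh_T(x_i|\hat x_i)+o(m).$$

By (13) and (8), the total is at most $m\mathcal D(T\|Q^*)+o(m)$. $\blacksquare$

### Proof of Lemma 3

Put $M_j(T)=N_j^{-1/2}\operatorname{Cov}_T(\hat x_j|x_i,\hat x_i)N_j^{-1/2}$, so that (3) reads $M_j\succeq I$. By (5), the convex program (4) is strictly feasible at a relative interior point of its domain. Slater's theorem [20, Sec. 5.9] then gives matrices $\Lambda_j\succeq0$ such that

$$\mathcal D(T\|Q^*)\ge\mathcal E(P\|Q)+\sum_j\operatorname{tr}\big[\Lambda_j(M_j(T)-I)\big]\qquad\text{for all }T\in\mathcal T(P).$$

Choose an orthogonal $O_j$ that makes $O_j\Lambda_jO_j^\top$ diagonal with nonincreasing entries, and set $F_j=O_jN_j^{-1/2}$. That diagonal matrix equals $\sum_l\mu_{j,l}\Pi_l$, where $\mu_{j,l}\ge0$ and $\Pi_l$ projects on the first $l$ coordinates.

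The leading $l\times l$ block $R$ of $O_jM_jO_j^\top$ satisfies $\operatorname{tr}R-l\ge\ln\det R\ge-\alpha$. The claim follows with $c=\sum_{j,l}\mu_{j,l}$. $\blacksquare$

### Proof of Theorem 2

We need a standard Gaussian version of the method of types, proved after this theorem.

**Lemma 4.** *Let $Z$ have $m$ i.i.d. columns with a nondegenerate zero-mean Gaussian law $\Gamma$. Let $B$ be a deterministic matrix with $m$ columns and a fixed, possibly zero, number of rows. Let $\mathcal K$ be a compact set of covariances of $(z,b)$ with positive definite $b$-blocks. Suppose that every zero-mean Gaussian law $T$ with covariance in $\mathcal K$ has $\mathcal D(T_{z|b}\|\Gamma)>t$. Then, for any $\epsilon_m\to0$ and uniformly in $B$,*
$$\Pr\{\operatorname{dist}(\langle Z,B\rangle,\mathcal K)\le\epsilon_m\}=O(e^{-mt}).$$

We also use a consequence of compactness: bounded Gram matrices that satisfy finitely many continuous constraints up to $o(1)$ lie within $o(1)$ of the set defined by those constraints.

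Fix $\eta>0$ and put $\alpha=2(n+1)\eta$. "Nominal" covariances, and all single-letter informations, refer to $P^*$.

*Step 1: layered codebooks.* Take $F_i$ from Lemma 3 and set $v_i=F_i\hat x_i$, so that $\operatorname{Cov}(v_i|x_i)=I$. Gram–Schmidt turns the coordinates of $v_i$ into independent standard variables $g_{i,1},\dots,g_{i,k_i}$. Put $r_{i,l}=I(g_{i,l};x_i,g_{i,<l})$. The chain rule gives

$$\sum_{l'\le l}r_{i,l'}=I(v_{i,\le l};x_i)=\tfrac12\ln\det\operatorname{Cov}(v_{i,\le l}),\tag{14}$$

which equals $\rho_i$ for $l=k_i$.

For each $(i,l)$, draw an independent list of $\lceil e^{m(r_{i,l}+\eta)}\rceil$ standard Gaussian rows of length $m$. A codeword takes one row from each list and maps them linearly to $V_i$ and to $\hat X_i=F_i^{-1}V_i$. Its *$l$-prefix*, the first $l$ rows of $V_i$, depends only on the first $l$ choices.

The encoder first checks that $\langle X_i\rangle$ is within $m^{-1/3}$ of nominal. From list $l$ it then takes the first row that keeps the Gram matrix of $X_i$ and the chosen rows within $c_lm^{-1/3}$ of nominal. If any stage fails, it sends an alarm symbol, which is decoded as zero.

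Choose the constants $c_l$ successively large enough. A row drawn from the nominal conditional law then passes stage $l$ with probability tending to one. On that event, its likelihood ratio to the standard law is $e^{mr_{i,l}+o(m)}$. A list entry therefore passes with probability at least $e^{-mr_{i,l}-o(m)}$, and encoding succeeds with probability tending to one.

*Step 2: the veto.* Let $j$ be the other sensor. Sensor $i$ examines, for every $l$, every $l$-prefix $V$ of codebook $j$ with $\langle V\rangle$ within $m^{-1/4}$ of nominal. It computes the empirical covariance of the residual of $V$ after regression on $(X_i,\hat X_i)$. If any of these has determinant at most $e^{-\alpha}$, it sends the alarm instead of its codeword.

Each prefix has i.i.d. Gaussian columns and is independent of $X_i$ and of the codeword selected in Step 1. By (14), a Gaussian law with the nominal marginals and such a residual determinant has

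$$I(v_{j,\le l};x_i,\hat x_i)\ge\sum_{l'\le l}r_{j,l'}+(n+1)\eta.$$

There are $O\big(\exp m(\sum_{l'\le l}r_{j,l'}+n\eta)\big)$ such prefixes. Lemma 4 and a union bound show that the veto probability tends to zero.

*Step 3: the detector.* Let $\mathcal A$ consist of the codeword tuples, without alarms, for which $\langle\hat X\rangle$ is within $m^{-1/4}$ of $\hat\Sigma_P$.

Condition on $X$ and on success in Step 1. The selected codewords are independent, and the law of $\hat X_i$ is invariant under the rotations of $\mathbb R^m$ that fix the rows of $X_i$. Thus

$$\hat X_i=\big(S_i+O(m^{-1/3})\big)X_i+R_i,$$

where each row of $R_i$ has norm $O(\sqrt m)$ and a uniform direction orthogonal to the rows of $X_i$. For $i\ne j$, both $R_iX_j^\top/m$ and $R_iR_j^\top/m$ are $O(m^{-1/2})$ in probability. So is the deviation of $\langle X\rangle$ from nominal. Hence $P_Y(\mathcal A)\to1$ on average over the codebooks.

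Apply Lemma 4 to a fixed tuple of independent codewords. With (9), this gives

$$\mathbf E|\mathcal A|\le\exp m\Big(\sum_i\rho_i+n\eta-{\rm TC}(\hat x)+o(1)\Big)=e^{m(I^*+n\eta+o(1))}.$$

By Markov's inequality, with probability tending to one the codebooks satisfy both $P_Y(\mathcal A)=1-o(1)$ and $|\mathcal A|\le e^{m(I^*+(n+1)\eta)}$. Fix such codebooks.

*Step 4: the error under $Q$.* Fix a tuple $y\in\mathcal A$. The event $Y=y$ forces $\langle X,\hat X(y)\rangle$ to be within $o(1)$ of the covariances of those $T\in\mathcal T(P)$ that satisfy the minor conditions of Lemma 3. Indeed, Step 1 enforces the marginals on $(x_i,\hat x_i)$, Step 3 enforces the marginal on $\hat x$, and the absence of a veto enforces the minors.

By Lemma 3 and (9), all such $T$ have $\mathcal D(T_{x|\hat x}\|Q)\ge I^*+\mathcal E-c\alpha$. Lemma 4 and a sum over $\mathcal A$ give, for large $m$,

$$Q_Y(\mathcal A)\le e^{-m(\mathcal E-c'\eta)},$$

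where $c'$ does not depend on $\eta$.

The rates are at most $\rho_i+n\eta+o(1)$. Without an alarm, the distortion per use is $\delta_i+o(1)$. Alarms depend only on $X_i$ and have vanishing probability under every matched law, so by Cauchy–Schwarz they add $o(1)$. Letting $\eta\to0$ slowly with $m$ gives optimal codes with exponent $\mathcal E$.

For general $L$, take $F_i=N_i^{-1/2}$ and omit Step 2. Step 4 then ranges over all of $\mathcal T(P)$ and gives $\mathcal E_{\rm H}$. $\blacksquare$

### Proof of Lemma 4

For a nondegenerate linear Gaussian kernel $U(z|b)$, let $\ell_U(K)$ be the expectation of $\ln(U(z|b)/\Gamma(z))$ under second moments $K$. This is an affine function of $K$. Its supremum over $U$ is $\mathcal D(T_{z|b}\|\Gamma)$ for $T=\mathcal G(0,K)$, also when that value is infinite.

By compactness, finitely many open sets $\{\ell_U>t\}$ cover a neighbourhood of $\mathcal K$. For each of them, $\exp(m\ell_U(\langle Z,B\rangle))$ is a likelihood ratio of mean one. Markov's inequality bounds the probability of each set by $e^{-mt}$. $\blacksquare$

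### Proof of Theorem 3

(a) For every $T\in\mathcal T(P)$, we have $-\mathbf E_T\imath=\sum_i\mathcal D(P_{x_i}\|Q_{x_i})$. The entropy difference in (8) is nonnegative, and it vanishes for $T=P^*_{\hat x}\prod_iP^*_{x_i|\hat x_i}$. For this law, the left side of (3) is $\operatorname{Cov}_{P^*}(\hat x_{-i}|\hat x_i)\succeq N_{-i}$. It therefore solves both programs, and (8) gives the stated value.

(b) Han's minimizer satisfies $\mathcal D(T\|Q^*)\le\mathcal D(P^*\|Q^*)=\mathcal D(P\|Q)$. As both covariances tend to $\Sigma^{\rm ok}$, the covariance of $T$ thus tends to that of $(P^{\rm ok})^*$. There, (3) holds strictly by (5). $\blacksquare$

### Proof of Theorem 4

Write $P=P^{\rm ok}$ and $Q=P^{\rm ko}$. The upper bound is Theorem 1, applied in both directions.

The random codes of Theorem 2 depend on the two joint laws only through the $F_i$. These can be taken as $N_i^{-1/2}$ in both directions if the veto is omitted, or if $L=2$ and $k_1=k_2=1$. The requirements of Step 3 hold with probability tending to one, so one choice of codebooks serves both directions. With (2) and Theorem 3(b), this proves the two equality cases. It also proves, in general,

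$$\kappa^\star\ge\mathcal E_{\rm H}(P\|Q)+\mathcal E_{\rm H}(Q\|P)\ge\kappa_{\rm tc}.$$

If $\kappa_{\rm tc}=0$, then $Q^*\in\mathcal T(P)$, and $Q^*$ satisfies (3) by (5). Hence $\mathcal E(P\|Q)=0$. By symmetry $\mathcal E(Q\|P)=0$, and so $\kappa^\star=0$.

Suppose finally that $\kappa^\star=\kappa_{\rm tc}$. Then $\mathcal E_{\rm H}=\mathcal E_{\rm tc}$ in both directions. By the chain rule, Han's minimizer for $(P\|Q)$ is $T=P^*_{\hat x}Q^*_{x|\hat x}$. Since $\mathbf E_{Q^*}[\hat x-Sx\mid\hat x]=N\hat\Sigma_Q^{-1}\hat x$,

$$\mathbf E_T\big[\hat x^\top N^{-1}(\hat x-Sx)\big]=\operatorname{tr}(\hat\Sigma_Q^{-1}\hat\Sigma_P).$$

The left side depends only on the marginals $(x_i,\hat x_i)$. It therefore equals its value under $P^*$, which is $k=\sum_ik_i$. Symmetrically, $\operatorname{tr}(\hat\Sigma_P^{-1}\hat\Sigma_Q)=k$. Hence

$$\kappa_{\rm tc}=\tfrac12\operatorname{tr}\big(\hat\Sigma_Q^{-1}\hat\Sigma_P+\hat\Sigma_P^{-1}\hat\Sigma_Q\big)-k=0.\qquad\blacksquare$$

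### Proof of Theorem 5

By uniqueness, both minimizers are symmetric in the two sensors. Under a symmetric nondegenerate $T\in\mathcal T(P^{\rm ok})$, the outputs $\hat x_1,\hat x_2$ are independent with variance $s$, and

$$x_1=\hat x_1+a\hat x_2+z_1,\qquad x_2=\hat x_2+a\hat x_1+z_2.$$

The residuals are independent of $\hat x$. They have variance $\sigma=\theta-sa^2$ and some correlation $r$. Thus $\mathbf E_Tx_1x_2=2sa+\sigma r$, and (8) equals $f(a,r)$. Constraint (3) reads $s-a^2s^2/\theta\ge s\theta$, that is, $a^2\le\theta$.

(a) The stationarity equations are $r/(1-r^2)=\beta\sigma$ and $a=\beta\sigma(1-ar)$. They give $a=r$ and

$$\beta=\frac a{(1-a^2)(\theta-sa^2)}.$$

The right side has the sign of $a$, and it increases from $0$ to $\infty$ on the stated interval.

(b) At $a=\sqrt\theta$, the right side equals $1/(s\theta^{3/2})$. Han's minimizer is therefore feasible exactly when $\beta s\theta^{3/2}\le1$. Otherwise, convexity in the covariance puts the constrained minimizer on $a^2=\theta$, where the positive root gives the smaller value. There $\sigma=\theta^2$, and stationarity in $r$ gives the stated equation. The inequality is strict by uniqueness.

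(c) Theorem 3(a) gives $\mathcal E(P^{\rm ko}\|P^{\rm ok})=-\frac12\ln(1-\omega^2s^2)$, and Theorem 4 then gives $\kappa^\star$.

As $\omega\to1$, both $1-r^2$ and $1-\omega^2$ are of order $1/\beta$. The logarithms in $f(\sqrt\theta,r)$ stay bounded, so

$$\mathcal E=\beta\big(1-2s\sqrt\theta-\theta^2\big)+O(1)=\frac{s(1-\sqrt\theta)^2}{1-\omega^2}+O(1).$$

On the other hand, $\kappa_{\rm tc}\le s^2/(1-s^2)$. For $\theta>1/2$,

$$\mathcal E_{\rm H}\le f(1,\omega)=\ln\frac\theta{2\theta-1}-\frac{2s\omega}{1+\omega}.\qquad\blacksquare$$

## References

[1] A. Marchioni, A. Enttsel, M. Mangia, R. Rovatti, G. Setti, "Anomaly detection based on compressed data: an information theoretic characterization," arXiv:2110.02579.

[2] A. Enttsel, A. Marchioni, A. Zanellini, M. Mangia, G. Setti, R. Rovatti, "RDD: Pareto analysis of the rate-distortion-distinguishability trade-off," arXiv:2509.24805.

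[3] A. Weiss, "On the suboptimality of rate–distortion-optimal compression: fundamental accuracy limits for distributed localization," arXiv:2603.23006.

[4] R. Ahlswede, I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, 1986.

[5] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, 1987.

[6] H. Shimokawa, T. S. Han, S. Amari, "Error bound of hypothesis testing with data compression," *Proc. IEEE ISIT*, 1994.

[7] N. Weinberger, Y. Kochman, "On the reliability function of distributed hypothesis testing under optimal detection," *IEEE Trans. Inf. Theory*, 2019.

[8] H. Shalaby, A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, 1992.

[9] M. S. Rahman, A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, 2012.

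[10] A. Zaidi, "Rate-exponent region for a class of distributed hypothesis testing against conditional independence problems," arXiv:2107.05538.

[11] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," *Proc. IEEE ISIT*, 2019.

[12] G. Katz, P. Piantanida, M. Debbah, "Distributed binary detection with lossy data compression," arXiv:1601.01152.

[13] V. Kostina, S. Verdú, "The output distribution of good lossy source codes," *Proc. ITA Workshop*, 2015.

[14] R. Bauerschmidt, T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

[15] Y. Polyanskiy, Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[16] W. Equitz, T. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, 1991.

[17] I. Csiszár, J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

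[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[20] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge Univ. Press, 2004.
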